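# A computational threshold for main effects in low-rank log-linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an $n\times n$ table of Poisson counts. Its bounded log-intensities are the sum of main effects from a known dictionary of $O(n)$ matrices and of a rank $r$ interaction orthogonal to the dictionary. Entries are observed with known probabilities bounded away from zero. The interaction has leverage scores at most $\nu/n$ and arbitrary singular values. We estimate a contrast of the main effects, such as the intercept. All rates below hold up to factors $n^{\varepsilon}$.

A polynomial-time estimator has error $1/n$ when $\nu\le n^{1/2-\varepsilon}$, and $r/n$ in general. Under the planted clique conjecture, for group contrasts in uniformly sampled log-linear and multilevel designs, no polynomial-time estimator improves on $r/n$ once $\nu\ge n^{1/2+\varepsilon}$. Yet an exhaustive search attains $1/n+r\nu/n^2$. Thus, when $\nu=r$, the best polynomial-time error jumps from $n^{-1}$ to $n^{-1/2}$ as the rank crosses $\sqrt n$, while the minimax error does not. The exact minimax rate for $n/r\ll\nu\ll n$ remains open.

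## 1 Introduction

Large count tables arise when species are counted across sites, or medical events across patients. The questions asked of them often concern main effects, for instance whether abundance is higher in one group of sites than in another. Interactions between rows and columns are then a nuisance, commonly modeled by a low-rank matrix. We ask how much this nuisance costs.

We use the Poisson case of the model of Robin, Klopp and Moulines [2018]. The counts are independent and

$$W_{ij}\sim\mathrm{Poisson}(e^{X_{ij}}),\qquad X=\sum_{k=1}^N\alpha_kU_k+L,\qquad (i,j)\in[\![n]\!]^2, \tag{1}$$

where $\mathcal U=(U_1,\dots,U_N)$ is a known dictionary, $1\le N\le n^2$, and $L$ has low rank. We observe a mask $\Omega=(\omega_{ij})$ and $Y=W\odot\Omega$. The target is a contrast

$$\tau(X)=n^{-2}\langle V,X\rangle,\qquad V\in\mathrm{span}(\mathcal U),\quad\|V\|_\infty\le1. \tag{2}$$

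We take $L$ orthogonal to the dictionary, so $\tau$ depends on $\alpha$ only. With Gaussian entries, a weighted average would estimate $\tau$ with error $1/n$ whatever $L$ is. With counts, the logarithmic link couples the two components.

Robin, Klopp and Moulines [2018] and Robin et al. [2020] estimate both components by penalized likelihood. Their bound for $L$ is often near optimal, but their bound for $\alpha$ does not tend to zero, even for a single intercept. Inference in nonlinear factor models is available under lower bounds on the singular values of $L$ [Chen et al., 2021, Huang and Gu, 2026]. Armstrong et al. [2022] remove such bounds in the linear model with few factors. Bonhomme et al. [2024] correct the bias to any order, given a sufficiently accurate preliminary estimate.

We allow arbitrary singular values and polynomially growing rank, and find that the answer depends on the available computation. Let $\nu/n$ bound the leverage scores of $L$. The following statements hold up to factors $n^\varepsilon$, for $N=O(n)$ and under the assumptions of Section 2.

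1. Polynomial time suffices for the rate $1/n$ when $\nu<\sqrt n$, and for the rate $r/n$ always.
2. For group contrasts and $\nu>\sqrt n$, beating $r/n$ in polynomial time would refute the planted clique conjecture. Moreover, $r/n$ is the minimax rate without any incoherence assumption.
3. Without computational limits, the error is at most $1/n+r\nu/n^2$.

Above $\sqrt n$, incoherence therefore carries information that efficient estimators cannot use.

Reductions from planted clique are known for sparse principal components [Berthet and Rigollet, 2013], submatrix detection [Ma and Wu, 2015, Brennan et al., 2018], and the role of incoherence in low-rank plus sparse decomposition [Chen, 2015]. Those problems ask to detect or recover a hidden structure. Our target is a fixed linear functional, and one hidden clique moves it by less than $1/n$. We must therefore hide polynomially many blocks, whose presence is easy to detect, and show that their total effect cannot be computed.

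To do so we combine moment matching, as used for entropy estimation [Jiao et al., 2015, Wu and Yang, 2016], with the vertex-resampling and anticoncentration argument of Nagda and Raghavendra [2025]. The upper bounds use polynomial bias correction from the same literature on entropy, and a Neumann expansion in the spirit of Eldridge et al. [2018]. They also use random projections as in Alon et al. [2013] and minimum distance selection as in Yatracos [1985]. We know of no earlier computational barrier for main effects in a low-rank model.

Section 2 gives the assumptions, the estimators and the results. Section 3 treats examples, and Section 4 proves the theorems. The supporting lemmas are proved in the appendices. Our notation is as follows.

- $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $|\cdot|$ is the Euclidean norm.
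- $P$ is the orthogonal projector on $\mathrm{span}(\mathcal U)$.
- $S_\lambda$ soft-thresholds singular values at level $\lambda$. As a proximal map, it is 1-Lipschitz for $\|\cdot\|_F$.
- $d_\eta(A)=\{\sum_{ij}(|A_{ij}|-\eta)_+^2\}^{1/2}$ is the Frobenius distance from $A$ to the ball $\{\|\cdot\|_\infty\le\eta\}$.
- $C$ and $c'$ are positive constants that may change from line to line. They depend only on fixed parameters such as $a$, $p$ and $\varepsilon$, and $n$ is large enough in terms of these.
- A sequence is *negligible* if it is $O(n^{-A})$ for every $A$.

## 2 Assumptions and main results

Let $P_1$ and $P_2$ be the projectors on the column and row spaces of $L$, and set

$$\nu(L)=n\max_i\big(|P_1e_i|^2\vee|P_2e_i|^2\big).$$

Then $\mathrm{rank}(L)\le\nu(L)\le n$, and $\nu(L)/\mathrm{rank}(L)$ is the usual incoherence parameter. Fix $a>0$ and $p\in(0,1]$, and let $1\le r\le\nu\le n$.

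**H 1.** *$X$ belongs to the class $\mathcal X(r,\nu)$ of matrices such that $\|X\|_\infty\le a$ and $L=X-PX$ satisfies $\mathrm{rank}(L)\le r$ and $\nu(L)\le\nu$.*

**H 2.** *The $\omega_{ij}$ are independent Bernoulli variables, independent of $W$, with known means $\pi_{ij}\ge p$.*

Unlike Robin, Klopp and Moulines, we take the $\pi_{ij}$ as known and require orthogonality to the whole dictionary. We do not assume that $\alpha$ is sparse. The case $\nu=n$ imposes no incoherence.

Fix $\varepsilon\in(0,1/2)$ and put

$$\delta=\varepsilon/6,\quad\eta=n^{-\delta},\quad\lambda=n^{1/2+\delta},\quad d=\lceil3/\delta\rceil,\quad T=\lceil\log n\rceil.$$

The first lemma turns a guess $Z$ of $X$ into observations of $X$ that are nearly unbiased wherever the guess is good.

**Lemma 1.** *Assume **H** 1-2. From $(Y,\Omega)$ one can generate independent data sets $D_0,\dots,D_T$ with the following property. For each fixed $Z\in[-a,a]^{n\times n}$, one can compute from $D_t$ in polynomial time a matrix $\Psi_t(Z)=X+B+E$, where $B$ is deterministic and*

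$$|B_{ij}|\le10^{-2}\big(|Z_{ij}-X_{ij}|\wedge1\big)^d+n^{-2}. \tag{3}$$

*The entries of $E$ are independent, centered and bounded by $b=(\log n)^C$. For $t=0$ their variances are at most $C$.*

*Proof.* See Appendix A. □

Start from $Z_0=0$. For $t=1,\dots,T$, let $\Psi=\Psi_t(Z_{t-1})$ and

$$M_t=P\Psi+S_\lambda(\Psi-P\Psi),\qquad Z_t=\mathrm{clip}(M_t), \tag{4}$$

where clip projects each entry on $[-a,a]$. The output is $\hat X=\Psi_0(Z_T)$, and we estimate $\tau(X)$ by $\tau(\hat X)$. This takes polynomial time and uses neither $r$ nor $\nu$.

**Upper bounds** We first give the guarantee for this estimator.

**Theorem 1.** *Assume **H** 1-2. Let $\Phi=0$ if $\nu\le n^{1/2-\varepsilon}$, and $\Phi=rn$ otherwise. Then*

$$\big(\mathbb E|\tau(\hat X)-\tau(X)|^2\big)^{1/2}\le\frac Cn+Cn^{\varepsilon}\,\frac{N+\Phi}{n^2},\qquad\mathbb E\|P\hat X-PX\|_F^2\le Cn^\varepsilon(N+\Phi). \tag{5}$$

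*Proof.* See Section 4.1. □

To do better for large $\nu$, we use the structure of the thresholding error. For a large absolute constant $C_0$, let $\mathcal G$ be the set of matrices $(\langle x_i,x_{n+j}\rangle)_{i,j\le n}$, where $x_1,\dots,x_{2n}$ are Euclidean vectors with

$$\max_i|x_i|^2\le\gamma:=C_0\lambda\nu/n,\qquad\sum_i|x_i|^2\le C_0\lambda r. \tag{6}$$

**Lemma 2.** *Let $\mathrm{rank}(L)\le r$ and $\nu(L)\le\nu$. Let $E$ have independent centered entries bounded by $b$. With probability at least $1-n^{-10}$, the matrix $\Gamma=S_\lambda(L+E)-L$ belongs to $\mathcal G$ and satisfies $\|\Gamma\|_F\le C_0\lambda\sqrt r$.*

*Proof.* See Appendix B. □

**Lemma 3.** *There is a finite set $\mathcal N$ with $\log|\mathcal N|\le Cn^{4\delta}r\nu\log^2n$ such that every element of $\mathcal G$ is within $\eta$ of $\mathcal N$ for $\|\cdot\|_\infty$.*

*Proof.* See Appendix C. □

Soft-threshold entrywise, at level $2\eta$, all differences of two elements of $\mathcal N$. Normalize the nonzero results in Frobenius norm, add the zero matrix, and call this set $\mathcal W$. The *exhaustive estimator* replaces $Z_t$ in (4) by $\mathrm{clip}(M_t-\Gamma_t)$, where $\Gamma_t$ minimizes over $\Gamma'\in\mathcal N$ the criterion

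$$\mathsf c(\Gamma')=\max_{w\in\mathcal W}\big\{\langle w,M_t-\Gamma'-\Psi\rangle-\eta\|w\|_1\big\}. \tag{7}$$

**Theorem 2.** *Assume **H** 1-2. The exhaustive estimator satisfies (5) with $\Phi=r\nu$.*

*Proof.* See Section 4.1. □

**Lower bounds** We now restrict attention to group contrasts.

**H 3.** *Sampling is uniform, $\pi_{ij}=p$, with $p$ rational. For a fixed $c\in(0,1]$, the rows and the columns are partitioned into intervals of size at least $cn$, called groups, such that:*

*(i) $V=1$ on the product of the first row group and the first column group;*

*(ii) for every matrix $A$, the column space of $A-PA$ lies in the span of the columns of $A$ and the indicators of the row groups, and symmetrically for the row space.*

Our computational assumption is the usual planted clique conjecture; see Brennan et al. [2018].

**H 4.** *Fix any $\delta\in(0,1/2)$. Consider the random graph $G(n,1/2)$, with or without a clique planted on a uniform set of $\lceil n^{1/2-\delta}\rceil$ vertices. For every randomized polynomial-time test, the acceptance probabilities in the two cases differ by $o(1)$.*

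In the next two theorems, $r=\lfloor n^\rho\rfloor$ and $\nu=n^\sigma$ for fixed $0<\rho\le\sigma\le1$, and $\varepsilon>0$ is arbitrary.

**Theorem 3.** *Assume **H** 2-4 and $\sigma>1/2$. Every randomized polynomial-time estimator $\hat\tau$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{X\in\mathcal X(r,\nu)}\mathbb P_X\Big(|\hat\tau-\tau(X)|\ge\frac r{n^{1+\varepsilon}}\Big)\ge\frac12. \tag{8}$$

*Proof.* See Section 4.2. □

**Theorem 4.** *Assume **H** 2-3. Every estimator satisfies*

$$\sup_{X\in\mathcal X(r,\nu)}\mathbb P_X\big(|\hat\tau-\tau(X)|\ge c'/n\big)\ge1/4.$$

*If $\sigma=1$, every estimator also satisfies (8).*

*Proof.* See Section 4.3. □

## 3 Examples

**Log-linear model** The dictionary consists of the $N=2n$ row and column indicators. The matrix $A-PA$ is obtained by centering the rows and columns of $A$, so **H** 3(ii) holds. The choice $V=\mathbf 1\mathbf 1^\top$ gives the intercept. Taking $V=\pm1$ on two equal groups of sites compares their mean effects.

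**Multilevel model** The rows form a bounded number of groups of size at least $cn$. The dictionary has one indicator for each group and column, so $N=O(n)$. Here $A-PA$ is $A$ centered within groups, and **H** 3(ii) holds again. The contrasts include the effect of a group averaged over the variables.

**Covariates** Suppose that $N$ is fixed, $\|U_k\|_\infty\le1$, and the Gram matrix of the dictionary satisfies $G\succeq c'n^2I$. Then $\alpha_k=n^{-2}\langle V_k,X\rangle$ for the bounded matrix $V_k=n^2\sum_l(G^{-1})_{kl}U_l$. Theorem 1 gives error $C/n$, with no extra factor, when $\nu\le n^{1/2-\varepsilon}$. Theorem 2 gives the same when $r\nu\le n^{1-\varepsilon}$. The lower bounds already apply to the dictionary reduced to the intercept.

| Regime | Polynomial time | All estimators |
|---|---|---|
| $\sigma<1/2$ | $1/n$ | $1/n$ |
| $\sigma>1/2$, $\rho+\sigma\le1$ | $r/n$ | $1/n$ |
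| $\sigma<1$, $\rho+\sigma>1$ | $r/n$ | between $1/n$ and $r\nu/n^2$ |
| $\sigma=1$ | $r/n$ | $r/n$ |

Figure 1: Optimal errors, up to factors $n^\varepsilon$, under **H** 1-4 and $N=O(n)$.

The two columns differ by a power of $n$ whenever $1/2<\sigma<1$. We do not determine the minimax rate in the third row, nor the polynomial-time rate at $\sigma=1/2$.

## 4 Proofs

### 4.1 Proof of Theorems 1 and 2

We track $e_t=d_{3\eta}(Z_t-X)$, which ignores small entrywise errors. Let $\Delta=Z-X$. If $|\Delta_{ij}|\le6\eta$, then (3) gives $|B_{ij}|\le2n^{-2}$. Otherwise $|\Delta_{ij}|\le2(|\Delta_{ij}|-3\eta)$. Since $d\ge2$, we obtain

$$\|B\|_F\le d_{3\eta}(\Delta)/50+1,\qquad\|B\|_1\le d_{3\eta}(\Delta)^2+2. \tag{9}$$

Consider round $t$ conditionally on the previous rounds, and write $\Psi=X+B+E$. Apply Hoeffding's inequality to an orthonormal basis of $\mathrm{span}(\mathcal U)$ and to the deterministic set $\mathcal W$, which has at most $|\mathcal N|^2+1$ elements. Outside an event of negligible probability,

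$$\|PE\|_F\le n^\delta\sqrt N,\qquad\zeta:=\max_{w\in\mathcal W}|\langle w,E\rangle|\le n^{3\delta}\sqrt{r\nu}. \tag{10}$$

With probability at least $1-n^{-9}$, both (10) and the conclusion of Lemma 2 hold in every round. We work on this event.

We have $\Psi-P\Psi=L+E+(B-PB-PE)$. The Lipschitz property of $S_\lambda$ yields

$$M_t-X=\Gamma+\Xi,\qquad\Gamma\in\mathcal G,\qquad\|\Xi\|_F\le2\|B\|_F+2\|PE\|_F. \tag{11}$$

Note also that clipping does not increase any entrywise error.

**Case 1: the estimator (4).** If $\nu\le n^{1/2-\varepsilon}$, then $\|\Gamma\|_\infty\le\gamma\le\eta$, so $e_t\le\|\Xi\|_F$. For any $\nu$, we have $e_t\le C_0\lambda\sqrt r+\|\Xi\|_F$.

**Case 2: the exhaustive estimator.** Choose $\Gamma^*\in\mathcal N$ with $\|\Gamma-\Gamma^*\|_\infty\le\eta$. Since

$$M_t-\Gamma^*-\Psi=(\Gamma-\Gamma^*)+\Xi-B-E,$$

we have $\mathsf c(\Gamma_t)\le\mathsf c(\Gamma^*)\le\|\Xi\|_F+\|B\|_F+\zeta$. Let $w\in\mathcal W$ be the element obtained from $\Gamma^*-\Gamma_t$. Using $w$ in $\mathsf c(\Gamma_t)$ and $-w$ in $\mathsf c(\Gamma^*)$, we get

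$$d_{2\eta}(\Gamma^*-\Gamma_t)=\langle w,\Gamma^*-\Gamma_t\rangle-2\eta\|w\|_1\le\mathsf c(\Gamma_t)+\mathsf c(\Gamma^*).$$

Now $M_t-\Gamma_t-X=(\Gamma-\Gamma^*)+(\Gamma^*-\Gamma_t)+\Xi$. Hence

$$e_t\le3\|\Xi\|_F+2\|B\|_F+2\zeta\le8\|B\|_F+6\|PE\|_F+2\zeta.$$

In both cases, with the corresponding value of $\Phi$, (9)–(11) imply

$$e_t\le e_{t-1}/6+Cn^{3\delta}\sqrt{N+\Phi}.$$

As $e_0\le an$, this gives $e_T^2\le Cn^\varepsilon(N+\Phi)$. On the complementary event, $e_T\le2an$. Therefore $(\mathbb Ee_T^4)^{1/2}\le Cn^\varepsilon(N+\Phi)$.

Finally, $D_0$ is independent of $Z_T$. Write $\hat X=X+B+E$ conditionally on $Z_T$. The entries of $E$ have bounded variances, so

$$\mathbb E\langle V,\hat X-X\rangle^2\le\mathbb E\|B\|_1^2+Cn^2,\qquad\mathbb E\|P(\hat X-X)\|_F^2\le\mathbb E\|B\|_F^2+CN.$$

Combining these bounds with (9) proves (5). □

### 4.2 Proof of Theorem 3

We construct two priors under which $\tau$ takes different values, and show that no efficient test separates them. Both are built from the following pair of measures.

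**Lemma 4.** *Fix $z_0\in[1/2,1)$ and $\delta>0$. There are explicit probability measures $\mu_0,\mu_1$ on $O(\log n)$ points of $[z_0,1]$ such that*

$$\int\log z\,d(\mu_1-\mu_0)\ge n^{-\delta}.$$

*Moreover, for each fixed $A$, the quantity $\int F\,d(\mu_1-\mu_0)$ is negligible, uniformly over entire functions $F$ that are real on $\mathbb R$ and satisfy $|F(z)|\le Ae^{A|z|}$.*

*Proof.* See Appendix D. □

**The priors.** In this section and in Appendix E, $\delta$ denotes a positive rational number with

$$\delta\le\min\{\varepsilon/7,\ \rho/4,\ (\sigma-1/2)/3,\ 1/8\}.$$

Set

$$m=\lfloor cn/2\rfloor,\quad K=\lceil n^{1/2-\delta}\rceil,\quad\theta=n^{-\delta},\quad R=\lfloor rn^{-\delta}\rfloor,\quad k=K\theta m/n\asymp n^{1/2-2\delta}.$$

Take a rational $z_0\in[1/2,1)$ with $\lceil1/\delta\rceil\,|\log z_0|\le a$. Decreasing $c$ and $\rho$ slightly if necessary, we may assume that they are rational, so that all these parameters are computable. This is harmless because $\varepsilon$ is arbitrary.

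Identify the first $m$ rows and the first $m$ columns of the table with two disjoint subsets of a set of $n$ vertices. To draw a *block*, choose $K$ vertices uniformly and keep each with probability $\theta$. The kept vertices determine a set of rows $I$ and a set of columns $J$, each of mean size $k$.

Under prior $s\in\{0,1\}$, draw $R$ independent blocks $I_l\times J_l$ and independent levels $z_l\sim\mu_s$. Then set

$$X=\sum_{l=1}^R(\log z_l)\,\mathbf 1_{I_l}\mathbf 1_{J_l}^\top. \tag{12}$$

**Lemma 5.** *Under either prior, $X\in\mathcal X(r,\nu)$ with probability tending to one.*

*Proof.* See Appendix E. □

By **H** 3(i), $\tau(X)=n^{-2}\sum_l|I_l||J_l|\log z_l$. All the sizes $|I_l|,|J_l|$ lie in $[k/2,2k]$ outside an event of negligible probability. The prior means $\tau_0,\tau_1$ of $\tau(X)$ therefore satisfy

$$\tau_1-\tau_0\ge c'Rk^2n^{-2-\delta}\ge c'rn^{-1-6\delta}.$$

The prior standard deviations are at most $C\sqrt R\,k^2n^{-2}$. This is $o(\tau_1-\tau_0)$, because $R\ge c'n^{3\delta}$.

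Suppose that (8) fails for a polynomial-time estimator $\hat\tau$. Consider the test $\phi=\mathbf 1\{\hat\tau>(\tau_0+\tau_1)/2\}$. Let $\beta_l$ be its acceptance probability when the first $l$ levels in (12) follow $\mu_1$ and the others follow $\mu_0$. By Lemma 5 and the bounds above,

$$\beta_R-\beta_0\ge c'\quad\text{for infinitely many }n. \tag{13}$$

We use $\phi$ to detect a planted clique.

**Step 1: from a graph to a table.** Encode a graph by $x\in\{-1,1\}^{\binom n2}$, with $x_e=1$ for an edge. Write $Q_u$ for the Poisson law of mean $u$. For $0<u\le1$ and $z\in[1/2,1]$, we have pointwise

$$Q_{uz}\le e^{u(1-z)}Q_u\le2Q_u.$$

Thus $Q_u\pm(Q_{uz}-Q_u)$ are both probability measures.

Given $x$, run the following experiment.

1. Relabel the vertices uniformly at random, and draw $l$ uniformly in $[\![R]\!]$.
2. Draw all blocks other than the $l$-th. Give them levels from $\mu_1$ for indices below $l$, and from $\mu_0$ for indices above $l$. Let $u_e\le1$ be the product of the levels of the drawn blocks that contain the cell $e$.
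3. For each $s\in\{0,1\}$, draw $z\sim\mu_s$. Generate independent counts with law $Q_{u_e}+x_e(Q_{u_ez}-Q_{u_e})$ in the $m\times m$ corner, and law $Q_1$ elsewhere. Draw a mask, and let $\phi_s$ be the output of $\phi$.

Define $f(x)=\mathbb E[\phi_1-\phi_0\mid x]\in[-1,1]$.

For a set of edges $H$, let $\hat f(H)=\mathbb E[f(x)\prod_{e\in H}x_e]$ with $x$ uniform, and let $v(H)$ be the number of vertices touched by $H$. Condition on the choices made in items 1 and 2. The coefficient of $H$ vanishes unless the relabeled $H$ lies in the corner. In that case it equals $\int F\,d(\mu_1-\mu_0)$, where

$$F(z)=\int\bar\phi\ d\Big[\bigotimes_{e\in H}(Q_{u_ez}-Q_{u_e})\otimes\bigotimes_{e\notin H}Q_{u_e}\Big]$$

and $\bar\phi\in[0,1]$ is the acceptance probability given the complete table.

For complex $z$, the total variation norm of $Q_{u_ez}$ is at most $e^{2|z|}$. So $F$ is entire and $|F(z)|\le(2e^{2|z|})^{|H|}$. There are at most $2^{D^2}n^D$ sets $H$ with $v(H)\le D$. By Lemma 4, for every fixed $D$,

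$$\sum_{v(H)\le D}\hat f(H)^2\quad\text{is negligible.} \tag{14}$$

**Step 2: resampling vertices.** Put each vertex in a set $\mathcal A$ independently with probability $\theta$. Obtain $x^{\mathcal A}$ from $x$ by keeping the coordinates with both ends in $\mathcal A$ and redrawing the others uniformly. Let $g(x)=\mathbb E[f(x^{\mathcal A})\mid x]$.

Then $\hat g(H)=\theta^{v(H)}\hat f(H)$. For uniform $x$, Parseval's identity and (14) bound $\mathbb Eg(x)^2$ by $\theta^{2D}$ plus a negligible term, for every fixed $D$. Hence, when no clique is planted,

$$\mathbb P\big(|g(x)|>n^{-3}\big)\to0. \tag{15}$$

**Step 3: the planted case.** Fix the clique $S$, with $|S|=K$. Let $g_S$ be $g$ viewed as a function of the coordinates not contained in $S$. These coordinates are uniform and independent.

The graph $x^{\mathcal A}$ is a random graph with a clique planted on $S\cap\mathcal A$. After relabeling, this set has exactly the law used to draw a block. The cells of that block receive the law $Q_{u_ez}$. The other cells receive the law $Q_{u_e}$, since their $x_e$ are independent uniform signs. The clique thus plays the role of block $l$, and

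$$\mathbb Eg_S=\frac1R\sum_{l=1}^R(\beta_l-\beta_{l-1})\ge\frac{c'}n \tag{16}$$

for the values of $n$ in (13).

We next show that $g_S$ is close to a polynomial of bounded degree. Given $\mathcal A$, set the coordinates of $f$ inside $S\cap\mathcal A$ to one and average over the other coordinates inside $S$. Call the result $f_{\mathcal A}$, so that $|f_{\mathcal A}|\le1$. Then

$$\hat g_S(H)=\mathbb E_{\mathcal A}\big[\mathbf 1\{\text{all vertices of }H\text{ lie in }\mathcal A\}\,\hat f_{\mathcal A}(H)\big].$$

The Cauchy–Schwarz inequality gives $\hat g_S(H)^2\le\theta^{v(H)}\,\mathbb E_{\mathcal A}\hat f_{\mathcal A}(H)^2$.

Take $D=\lceil4/\delta\rceil$, and let $g_0$ collect the Fourier terms of $g_S$ with $v(H)\le D$. Then $g_0$ has degree at most $D^2$, it has the same mean as $g_S$, and

$$\mathbb E(g_S-g_0)^2\le\theta^D\le n^{-4}. \tag{17}$$

Bonami's lemma [O'Donnell, 2014, Chapter 9] states that $\mathbb Eh^4\le9^j(\mathbb Eh^2)^2$ for a polynomial $h$ of degree $j$ in independent uniform signs. Combined with the Paley–Zygmund inequality for $g_0^2$, it yields

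$$\mathbb P\big(|g_0|\ge\tfrac12\mathbb Eg_S\big)\ge\tfrac9{16}\,9^{-D^2}.$$

By (16), (17) and Chebyshev's inequality, along the sequence in (13) and uniformly in $S$,

$$\mathbb P\big(|g_S|\ge2n^{-2}\big)\ge\tfrac9{16}\,9^{-D^2}-o(1). \tag{18}$$

**Step 4: the test.** Given a graph $x$, repeat $n^7$ times the resampling of Step 2 followed by the experiment of Step 1. With probability tending to one, the average of $\phi_1-\phi_0$ is within $n^{-3}$ of $g(x)$. Declare a clique if this average exceeds $n^{-2}$ in absolute value.

Every law involved can be sampled in polynomial time with negligible total variation error. By (15), the test accepts a graph without a planted clique with probability $o(1)$. By (18), it accepts a graph with a planted clique with probability bounded away from zero, for infinitely many $n$. This contradicts **H** 4. □

### 4.3 Proof of Theorem 4

The matrices $0$ and $V/(2n)$ belong to $\mathcal X(r,\nu)$, and their contrasts differ by at least $c^2/(2n)$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the Kullback–Leibler divergence between the two laws is at most $1/4$. By Pinsker's inequality their total variation distance is below $1/2$. This proves the first claim.

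Now let $\sigma=1$. Apply Lemma 4 with $z_0=\max(1/2,e^{-a})$ and $\delta<\min(\varepsilon,1/2)$. Let $R=\lfloor cr/2\rfloor$ and $m=\lfloor cn/2\rfloor$. Under prior $s$, fill the $R\times m$ corner of $X$ with independent copies of $\log z$, $z\sim\mu_s$, and set the other entries to zero. By **H** 3(ii), $\mathrm{rank}(X-PX)\le R+1/c\le r$, so $X\in\mathcal X(r,n)$.

Lemma 4, applied to $F(z)=Q_z(A)$ for $A\subset\mathbb N$, shows that the two laws of a single count are at negligible total variation distance. The same then holds for the whole table. The prior means of $\tau$ differ by at least $Rmn^{-2-\delta}\ge c'rn^{-1-\delta}$. The prior standard deviations are $O(\sqrt{Rm}\,n^{-2})$, which is of smaller order.

If an estimator violated (8), comparing it with the midpoint of the two means would distinguish the two laws with constant advantage. This is impossible. □

## A Proof of Lemma 1

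Let $w_0=1/2$ and $w_t=1/(2T)$ for $1\le t\le T$. Put $q=1-\prod_t(1-pw_t)$, so that $q\le p$.

Treat each cell independently. If the cell is observed, then with probability $q/\pi_{ij}$ draw $(\omega^t)_t$ as independent Bernoulli$(pw_t)$ variables conditioned not to be all zero. In all other cases set every $\omega^t$ to zero. Split an observed count multinomially into $(W^t)_t$ with probabilities $(w_t)_t$.

Unconditionally, the $\omega^t$ are independent Bernoulli$(pw_t)$ variables, independent of the counts. By Poisson thinning, the data sets $D_t=(\omega^t_{ij},\omega^t_{ij}W^t_{ij})_{ij}$ are independent, with $W_{ij}^t\sim\mathrm{Poisson}(w_te^{X_{ij}})$.

Let $R_0(u,v)$ be the Taylor polynomial of $\log u$ at $v$, of degree $d-1$. The function $(\log u-R_0(u,v))/(u-v)^d$ extends continuously to $[e^{-a},e^a]^2$. By the Weierstrass theorem, it can be approximated uniformly, to any fixed accuracy, by a polynomial $R_1(u,v)$. Expanding $R_0+(u-v)^dR_1$ in powers of $u$ gives finitely many bounded, computable functions $c_h$ such that

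$$\Big|\sum_hc_h(z)e^{hx}-x\Big|\le10^{-2}(|x-z|\wedge1)^d\qquad\text{for }x,z\in[-a,a].$$

Write $(y)_h=y(y-1)\cdots(y-h+1)$ and define

$$\Psi_t(Z)_{ij}=\frac{\omega_{ij}^t}{pw_t}\sum_hc_h(Z_{ij})\,w_t^{-h}\,(W_{ij}^t\wedge T)_h.$$

Without the truncation at $T$, this variable has mean $\sum_hc_h(Z_{ij})e^{hX_{ij}}$. The probability that $W^t_{ij}>T$ is at most $(C/T)^T$, which is negligible. By the Cauchy–Schwarz inequality, truncation changes the mean by less than $n^{-2}$. This proves (3).

The entries are bounded by a power of $\log n$. For $t=0$ their second moments are bounded, because $w_0=1/2$. □

## B Proof of Lemma 2

Let $\mathbf L$ and $\mathbf E$ be the symmetric $2n\times2n$ dilations of $L$ and $E$. Let the columns of $O$ be an orthonormal basis of the range of $\mathbf L$. There are at most $2r$ of them, and the rows of $O$ have norm at most $\sqrt{\nu/n}$. Put $A_k=(\mathbf E/\lambda)^kO$.

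We first show that, with probability at least $1-n^{-10}$,

$$\|\mathbf E\|\le\lambda/4,\qquad|A_k^\top e_i|\le4^{-k}\sqrt{\nu/n}\quad\text{for all }i\text{ and }k\ge0. \tag{19}$$

For independent centered entries bounded by $b$, we have $\|E\|\le Cb\sqrt n$ with probability at least $1-2e^{-n}$ [Vershynin, 2018, Theorem 4.4.5]. On this event $\|\mathbf E/\lambda\|\le n^{-\delta/2}/4$. This gives the first bound in (19), and the second for $k\ge1/\delta$. The case $k=0$ is immediate.

Let $1\le k<1/\delta$, and let $q$ be a fixed integer. Expand $\mathbb E|O^\top\mathbf E^ke_i|^{2q}$ as a sum over $2q$ walks of length $k$ starting at $i$. The endpoints contribute $q$ inner products of rows of $O$, whose product is at most $(\nu/n)^q$ in absolute value.

A term vanishes unless each of its edges is used at least twice. The walks then form a connected graph with at most $kq$ edges, and so visit at most $kq$ vertices other than $i$. Hence

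$$\mathbb E|O^\top\mathbf E^ke_i|^{2q}\le C_{k,q}(b^2n)^{kq}(\nu/n)^q.$$

Markov's inequality with $q$ large and a union bound complete the proof of (19).

Let $h(u)=\mathrm{sign}(u)(|u|-\lambda)_+$. Then $h(\mathbf L+\mathbf E)-\mathbf L$ is the dilation of $\Gamma$, and its operator norm is at most $5\lambda/4$. Let $\Lambda$ be the diagonal matrix of the eigenvalues of $\mathbf L+\mathbf E$ that exceed $\lambda$ in absolute value, and let $Q$ contain the corresponding orthonormal eigenvectors. If there are none, the products involving them below are zero.

With $F=O^\top\mathbf LQ\Lambda^{-1}$, the eigenvalue equation reads

$$Q=OF+\mathbf EQ\Lambda^{-1}.$$

It follows that $\|F\|\le2$ and $Q=\sum_{k\ge0}\mathbf E^kOF\Lambda^{-k}$. Substituting in $Qh(\Lambda)Q^\top$ gives

$$h(\mathbf L+\mathbf E)-\mathbf L=\sum_{k,l\ge0}A_kC_{kl}A_l^\top, \tag{20}$$

where

$$C_{kl}=Fh(\Lambda)(\lambda\Lambda^{-1})^{k+l}F^\top-\mathbf 1\{k=l=0\}\,O^\top\mathbf LO.$$

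For $k+l\ge1$ we have $\|C_{kl}\|\le4\lambda$. Isolating the remaining term of (20),

$$\|C_{00}\|\le5\lambda/4+4\lambda\sum_{k+l\ge1}4^{-k-l}\le5\lambda.$$

Each term of (20) has rank at most $2r$, so summing gives $\|\Gamma\|_F\le C_0\lambda\sqrt r$.

Finally, let $y_i=(2^kA_k^\top e_i)_{k\ge0}$. By (19), $|y_i|^2\le2\nu/n$ and $\sum_i|y_i|^2\le4r$. The block operator $\mathcal C=(2^{-k-l}C_{kl})_{k,l}$ has norm at most $20\lambda$, and $\Gamma_{ij}=\langle y_i,\mathcal Cy_{n+j}\rangle$. The vectors $x_i=\sqrt\lambda\,y_i$ and $x_{n+j}=\mathcal Cy_{n+j}/\sqrt\lambda$ span a finite-dimensional space and satisfy (6). □

## C Proof of Lemma 3

Take vectors satisfying (6). If $|x_i|^2\gamma\le\eta^2$, put $s_i=0$. All inner products involving such an $x_i$ are at most $\eta$ in absolute value. Otherwise put $s_i=\lceil C_1|x_i|^2\gamma\eta^{-2}\log n\rceil$, where $C_1$ is a large constant. By (6),

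$$\sum_is_i\le Cn^{4\delta}r\nu\log n.$$

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors. If $s=s_i\wedge s_j$ is positive, then

$$s\ge C_1\big(1\vee|x_i|^2|x_j|^2\eta^{-2}\big)\log n.$$

Bernstein's inequality for products of Gaussian variables gives, with probability at least $1-n^{-3}$,

$$\Big|\frac1s\sum_{t\le s}\langle g_t,x_i\rangle\langle g_t,x_j\rangle-\langle x_i,x_j\rangle\Big|\le\frac\eta2.$$

So there is a realization for which this holds for all such pairs, and for which $|\langle g_t,x_i\rangle|\le n$ whenever $t\le s_i$. Round these projections to multiples of $n^{-3}$. Each average changes by less than $\eta/2$.

Form a matrix from the rounded averages, using zero when $s=0$. It is within $\eta$ of $(\langle x_i,x_{n+j}\rangle)_{ij}$ in every entry. It is determined by a list of $\sum_is_i$ pairs, each made of an index and a rounded value. Each pair has at most $Cn^5$ possible values, and counting the lists proves the lemma. □

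## D Proof of Lemma 4

Let $J=\lceil c_1\log n\rceil$ and $h=(1-z_0)/J$. Give the point $z_0+jh$ the mass $2^{1-J}\binom Jj$, for $0\le j\le J$. The even and the odd indices define two probability measures. By the mean value theorem for finite differences, the integrals of a smooth real function $F$ under them differ in absolute value by

$$2^{1-J}h^J|F^{(J)}(\xi)|\qquad\text{for some }\xi\in[z_0,1].$$

For $F=\log$ we have $|F^{(J)}(\xi)|\ge(J-1)!$. The difference is then at least $J^{-1}\{(1-z_0)/(2e)\}^J$, which exceeds $n^{-\delta}$ if $c_1$ is small. Call $\mu_1$ the measure with the larger integral.

For an entire $F$ as in the statement, Cauchy's estimate on a circle of radius $J$ gives $|F^{(J)}(\xi)|\le J!\,Ae^{A(1+J)}J^{-J}$. Since $h^JJ!\le1$, the difference is at most $Ae^A(e^A/J)^J$, which is negligible. □

## E Proof of Lemma 5

**Boundedness and rank.** A given cell belongs to a given block with probability at most $(k/m)^2$, and $R(k/m)^2\le Cn^{-4\delta}$. By a union bound, with probability tending to one no cell belongs to more than $\lceil1/\delta\rceil$ blocks. The choice of $z_0$ then gives $\|X\|_\infty\le a$. By **H** 3(ii), $L=X-PX$ has rank at most $R+1/c\le r$.

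**Leverage scores.** We treat the column space; the row space is symmetric. Condition on the sizes $|I_l|\in[k/2,2k]$. The $I_l$ are then independent uniform subsets of $[\![m]\!]$ with these sizes.

Let $v_l$ be the unit vector proportional to $\mathbf 1_{I_l}-(|I_l|/m)\mathbf 1_{[\![m]\!]}$. By exchangeability, $\sqrt{m-1}\,v_l$ is isotropic in the space of vectors of $\mathbb R^m$ with zero sum. For $R\le m-1$ independent unit vectors with this property, Theorem 5.62 of Vershynin [2012] states that their Gram matrix $G$ satisfies

$$\mathbb E\|G-I\|\le C\Big(\log R\ \cdot\ \mathbb E\max_l\sum_{l'\ne l}\langle v_l,v_{l'}\rangle^2\Big)^{1/2}. \tag{21}$$

Given $v_l$, the terms of the inner sum are independent with mean $1/(m-1)$. Since $4k^2\le m$, we have $\mathbb P(|I_l\cap I_{l'}|\ge j)\le1/j!$. So each term is at most $Ck^{-2}\log^2n$ outside an event of negligible probability.

Bernstein's inequality, applied to the truncated terms, bounds all the sums by $C(R/n+k^{-2}\log^4n)=O(n^{-\delta})$, again outside an event of negligible probability. Thus (21) tends to zero, and $G\succeq I/2$ with probability tending to one.

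By Chernoff's bound, with probability tending to one every row belongs to at most $C(Rk/n+\log n)$ of the sets $I_l$. Also, $(v_l)_i^2\le C/k$ for $i\in I_l$, and $(v_l)_i^2\le Ck/n^2$ otherwise. The leverage score of row $i$ in $\mathrm{span}(v_1,\dots,v_R)$ is therefore at most

$$2\sum_l(v_l)_i^2\le C\Big(\frac Rn+\frac{\log n}k\Big).$$

Split the first row group into $[\![m]\!]$ and the rest. The indicators of the resulting partition are orthogonal to the $v_l$, and their span has leverage scores at most $1/m$. By **H** 3(ii), the column space of $L$ lies in the sum of these two spaces. Hence

$$\nu(L)\le C\big(1+R+n^{1/2+2\delta}\log n\big)\le\nu,$$

because $R\le\nu n^{-\delta}$ and $\nu\ge n^{1/2+3\delta}$. □
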